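# A Sharp Asymptotic Variance Bound for Weak Approximation with Malliavin Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kannari, Naito and Yamada compute the mean-variance expansion of an entropy-penalized control problem with an $n$-step Gaussian scheme and a product of Malliavin weights. We determine the least limiting variance at which such a method can beat first order. For a smooth, elliptic, nonexplosive diffusion, attach an arbitrary signed weight of mean one to each block of $k$ steps, with $k$ fixed. Suppose that the weak error is $o(1/n)$ for every smooth compactly supported payoff, uniformly in the maturity and locally uniformly in the initial point. Then the second moment of the total weight is asymptotically at least $E[\exp(\Lambda/k^2)]$, where $\Lambda$ is an explicit functional of the diffusion. For bounded, uniformly elliptic coefficients with bounded derivatives, polynomial weights attain this bound with any prescribed weak order for smooth payoffs. For $N$ independent Black–Scholes assets, the optimum is $\exp(3N\varepsilon^2\sigma^2T/(2k^2))$. Thus one-step weights have a cost exponential in the dimension, and blocks of length of order $\sqrt N$ remove it. In the lognormal stochastic volatility model, the second moment must diverge for every fixed $k$.

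**Keywords:** weak approximation; Malliavin weight; Monte Carlo simulation; variance lower bound; time reversal

## 1. Introduction

The value of the stochastic control problem

$$
\inf_u E\Big[\frac12\int_0^T|u_t|^2dt+f(X_T^u)\Big],\qquad dX^u_t=b(X_t^u)dt+\varepsilon\sigma(X_t^u)[dW_t+\sqrt\gamma\,u_tdt],
\tag{1}
$$

is $-\gamma^{-1}\log E[e^{-\gamma f(X_T)}]$, where $X$ is the uncontrolled diffusion [2]. In finance it is an exponential utility indifference price. It is commonly approximated by $E[f(X_T)]-\frac\gamma2\operatorname{Var}[f(X_T)]$ (see [3,4]).

Kannari, Naito and Yamada [1] estimate the error of this expansion and compute the two moments by simulation. They replace $E[\varphi(X_T)]$ by $E[\varphi(\bar X_n)\mathcal W]$, where $\bar X$ has $n$ Gaussian steps and $\mathcal W$ is a product of one weight per step. The weights reduce the discretization error from order $1/n$ to order $1/n^2$, and the method is tested on up to 100 assets. It belongs to a line of work [5–8] in which arbitrarily high orders are available.

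The number of simulated paths, however, is governed by the variance of $\varphi(\bar X_n)\mathcal W$. Variances of particular weighted estimators, including infinite ones, have been analyzed for unbiased simulation [9,10]. Lower bounds for importance sampling [11] concern the likelihood ratio of a prescribed target law. They do not apply here, because the weights only have to correct one-time expectations whose errors already tend to zero. We know of no earlier lower bound over all weights that improve the weak order.

In this paper, we prove such a bound and construct weights that attain it. We allow one weight per block of $k$ steps; the method of [1] has $k=1$. For $N$ independent Black–Scholes assets, every family of weights with error $o(1/n)$, in the sense of (H) below, satisfies

$$
\liminf_{n\to\infty}E[\mathcal W^2]\ge\exp\Big(\frac{3N\varepsilon^2\sigma^2T}{2k^2}\Big),
$$

and explicit second-order weights give equality. Hence no redesign of one-step weights avoids exponential growth in $N$, whereas grouping the steps divides the optimal exponent by exactly $k^2$.

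The proof identifies a component that all such weights share in the limit, in the spirit of Hájek's convolution theorem [12]. The main difficulty is to extract local information from a global error bound when the weights are merely measurable. For this we adapt the time reversal idea of Lyons–Zheng [13] and Föllmer–Protter–Shiryaev [14].

Section 2 contains the theorems and their proofs. Section 3 applies them to two models of [1], and Section 4 concludes.

## 2. Variance Bounds for Weighted Weak Approximations

Let $\|\varphi\|_{C^j}$ be the sum of the supremum norms of the derivatives of $\varphi$ of order at most $j$. Tensors carry the Euclidean inner product. The Hermite tensors are $H_\ell(z)=\nabla_v^\ell e^{v\cdot z-|v|^2/2}|_{v=0}$. For a standard normal vector $\zeta$, different orders are orthogonal, and $E[\langle A,H_\ell(\zeta)\rangle^2]=\ell!\,|A|^2$ for symmetric $A$.

Fix $\varepsilon>0$, and put $a=\varepsilon^2\sigma\sigma^\top$ and $\Sigma=a^{1/2}$. Only laws matter, so we write the diffusion in $\mathbb R^N$ as

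$$
dX_t=b(X_t)dt+\Sigma(X_t)dW_t,\qquad X_0=x.
$$

Its generator is $L$ and its semigroup is $P_t$. With $h=T/n$ and independent standard normal vectors $Z_j$, consider

$$
\bar X_j=\bar X_{j-1}+h\,b_h(\bar X_{j-1})+\sqrt h\,\Sigma_h(\bar X_{j-1})Z_j,\qquad \bar X_0=x,
\tag{2}
$$

where $b_h$ and $\Sigma_h$ are Borel and $\Sigma_h$ is symmetric. This includes the Euler scheme. It also includes the scheme (27)–(28) of [1], where $y+hb_h(y)$ is the noiseless flow and $h\Sigma_h(y)^2$ is the covariance of the linearized noise.

The lower bound uses assumption (A). The general construction uses the stronger assumption (B).

**(A)** On an open set $U\subset\mathbb R^N$, the coefficients are smooth and $a$ is positive definite. Started in $U$, the diffusion stays in $U$ for all time. The maps $(h,y)\mapsto b_h(y),\Sigma_h(y)$ are smooth near $\{0\}\times U$, with $b_0=b$ and $\Sigma_0=\Sigma$ on $U$.

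**(B)** Assumption (A) holds with $U=\mathbb R^N$, the matrix $a$ is uniformly elliptic, and $b_h(y),\Sigma_h(y)$ are smooth and bounded with all derivatives on $[0,T]\times\mathbb R^N$.

Let $n=km$, $\delta=kh$, $t_i=i\delta$ and $Y_i=\bar X_{ki}$. A family of *$k$-step weights* has the form

$$
\vartheta_i=\theta_n(Y_{i-1},Z_{k(i-1)+1},\dots,Z_{ki},\omega_i),\qquad \mathcal W_i=\vartheta_1\cdots\vartheta_i,\qquad \mathcal W=\mathcal W_m.
$$

Here $\theta_n$ is any real measurable function. The $\omega_i$ are i.i.d. and independent of $(Z_j)$, and may encode the rest of the Brownian path in the block. We require that $E[\theta_n(y,Z_1,\dots,Z_k,\omega_1)]=1$ for all $y$, and that each $\mathcal W_i$ be integrable for every initial point. Then $(\mathcal W_i)$ is a martingale in the filtration $(\mathcal F_i)$ of the blocks.

Write $Q_i\varphi(y)=E_y[\varphi(Y_i)\mathcal W_i]$. Our only accuracy requirement is the following.

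**(H)** For every $\varphi\in C_c^\infty(U)$ and every compact $K\subset U$,

$$
\max_{i\le m}\sup_{y\in K}|Q_i\varphi(y)-P_{t_i}\varphi(y)|=o(1/n).
$$

Define a symmetric 3-tensor $S(y)$ by

$$
\langle S,v^{\otimes3}\rangle=\tfrac12v^\top\Sigma^{-1}(\partial_w\Sigma)v=-\tfrac14w^\top(\partial_wa^{-1})w,\qquad w=\Sigma v,
\tag{3}
$$

and put

$$
\Lambda=6\int_0^T|S(X_t)|^2dt.
$$

The last expression in (3) shows that $|S|$ can be computed with any smooth square matrix $\Sigma$ satisfying $\Sigma\Sigma^\top=a$. In dimension one, $6|S|^2=\frac32\varepsilon^2\sigma'^2$.

Finally, set

$$
\zeta_i=\frac1{\sqrt k}\sum_{j=k(i-1)+1}^{ki}Z_j,\qquad \Delta W_i=\sqrt\delta\,\zeta_i,\qquad \Delta B_i=\sqrt{\delta/6}\,H_3(\zeta_i).
$$

Let $W^n,B^n$ be the step processes with these increments at the times $t_i$, and let $X^n_t=\bar X_{\lfloor t/h\rfloor}$. The driving sums are martingales with bounded variances. For fixed $k$, Donsker's theorem and the stability of stochastic integrals and equations [15, Theorems 2.2 and 5.4] give, after localization,

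$$
(X^n,W^n,B^n)\Rightarrow(X,W,B).
\tag{4}
$$

Here $B$ is a standard Brownian motion in the space of symmetric 3-tensors, independent of $W$. Discrete integrals of bounded continuous functions of $(t_{i-1},Y_{i-1})$ converge jointly with (4). Put

$$
D=\exp\Big(\frac{\sqrt6}k\int_0^T\langle S(X_t),dB_t\rangle-\frac{\Lambda}{2k^2}\Big).
$$

**Theorem 1.** *Assume (A). Fix $k\ge1$ and $x\in U$, and consider $k$-step weights satisfying (H).*

*(i) For every $p>1$,*

$$
\liminf_{n\to\infty}E[|\mathcal W|^p]\ge E\Big[\exp\Big(\frac{p(p-1)}{2k^2}\Lambda\Big)\Big].
\tag{5}
$$

*(ii) Suppose that $\mathcal W$ is bounded in $L^p$ for some $p>1$. Then every limit in law $(X,W,B,\mathcal W_\infty)$ of $(X^n,W^n,B^n,\mathcal W)$ satisfies*

$$
E[\mathcal W_\infty\mid W,B]=D.
\tag{6}
$$

*Consequently, for every Borel function $f$ that is continuous almost everywhere,*

$$
\liminf_{n\to\infty}E[f(\bar X_n)^2\mathcal W^2]\ge E[f(X_T)^2e^{\Lambda/k^2}].
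\tag{7}
$$

**Remark 1.** Under (B), condition (H) follows from the one-step estimate (30) of [1] whenever $E_y|\mathcal W_i|$ is uniformly bounded; see the identity (17) below. Nothing about the explicit form of the weights is used.

**Remark 2.** A local error $o(h^2)$ would determine the third Hermite coefficient of a weight by moment matching. Condition (H) gives only $o(h)$ on a single block. It allows local errors that oscillate in space and cancel over time. Steps 2 and 3 below show that such cancellation cannot lower the variance.

**Proof of Theorem 1.** For an open set $U'\Subset U$, the *truncated model* has coefficients $\kappa b_h$ and $\kappa\Sigma_h+(1-\kappa)I$, where $\kappa(h,y)\in[0,1]$ is a smooth cutoff equal to one near $\{0\}\times\overline{U'}$. With a suitable support for $\kappa$, it satisfies (B). For small $h$, its scheme agrees with (2) until the exit from $U'$. A block started in a fixed compact subset of $U'$ leaves $U'$ with probability $O(h^q)$ for every $q$.

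*Step 1: the local error.* Assume (B), and let $\bar P_h$ be the transition operator of (2). We recall the computation of Talay and Tubaro [16]. Let $\dot b,\dot a$ be the derivatives of $b_h,\Sigma_h^2$ at $h=0$. Let $L_y$ be $L$ with its coefficients frozen at $y$. Taylor expansion in $h$ gives

$$
\bar P_h\varphi(y)=\Big[\varphi+hL\varphi+h^2\big(\tfrac12L_y^2+\dot b\cdot\nabla+\tfrac12\dot a:\nabla^2\big)\varphi\Big](y)+O(h^3\|\varphi\|_{C^6}).
$$

Hence $(P_h-\bar P_h)\varphi=h^2\Psi\varphi+O(h^3\|\varphi\|_{C^6})$, where

$$
\Psi=\big(\tfrac12Lb-\dot b\big)\cdot\nabla+\big(\tfrac14La+\tfrac12(\nabla b)a-\tfrac12\dot a\big):\nabla^2+\tfrac14\sum_{i,j,l,r}a^{lr}(\partial_ra^{ij})\,\partial_{ijl}.
$$

By (3), the third-order part of $\Psi\varphi(y)$ is $\langle S(y),\nabla_v^3\varphi(y+\Sigma(y)v)|_{v=0}\rangle$.

Now write $P_\delta-\bar P_h^k=\sum_{j<k}\bar P_h^j(P_h-\bar P_h)P_{(k-1-j)h}$ and use the standard estimates

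$$
\|P_t\varphi\|_{C^j}\le C\|\varphi\|_{C^j},\quad \|P_t\varphi-\varphi\|_{C^3}\le Ct\|\varphi\|_{C^5},\quad \|\bar P_h^j\psi-\psi\|_\infty\le Cjh\|\psi\|_{C^2}.
$$

With $C$ independent of $k$ and $n$, we obtain

$$
\|P_\delta\varphi-\bar P_h^k\varphi-kh^2\Psi\varphi\|_\infty\le Ck^2h^3\|\varphi\|_{C^6}.
\tag{8}
$$

*Step 2: time reversal.* Still assume (B). Let $\xi\in C_c^\infty((0,T)\times\mathbb R^N)$, and write $\xi_i=\xi(t_i,Y_i)$. We claim that, for $q\ge2$, all large $n$ and all Borel functions $|e_i|\le1$,

$$
E[J^q]\le C_q,\qquad J=\max_{j\le m}\Big|\sum_{i=1}^je_i(Y_i)(\xi_i-\xi_{i-1})\Big|.
\tag{9}
$$

The point is that $e_i$ has no regularity and is evaluated at the right endpoint.

Let $p_h(y',y)$ be the density of one step from $y'$ to $y$. Let $g(\cdot\,;A)$ be the centered normal density with covariance $A$. For fixed $y$ and $h$, set

$$
\Gamma(\eta,z)=g\big(z-\eta b_h(y-\eta z);\Sigma_h(y-\eta z)^2\big).
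$$

Then $h^{N/2}p_h(y-\sqrt hz,y)=\Gamma(\sqrt h,z)$. For small $h$ and $|\eta|\le1$, the function $\Gamma$ and its first two $\eta$-derivatives are bounded by $Ce^{-c|z|^2}$, uniformly in $y$. Since $\Gamma(-\eta,-z)=\Gamma(\eta,z)$, the integral $\int\Gamma\,dz$ is even in $\eta$ and $\int z\Gamma\,dz$ is odd. Therefore

$$
c_h(y):=\int p_h(y',y)\,dy'=1+O(h).
$$

Moreover, a step of the backward Markov kernel $\hat p_h(y,y')=p_h(y',y)/c_h(y)$ has mean $O(h)$ and $L^q$ norm $O(\sqrt h)$.

Let $\hat E_y$ refer to this backward chain, started from $\bar X_n=y$. In reversed time, $e_i(Y_i)$ is predictable. By Taylor's formula, $\xi_i-\xi_{i-1}$ has conditional mean $O(h)$ and conditional $L^q$ norm $O(\sqrt h)$. Each forward partial sum is a difference of two backward partial sums. Burkholder's inequality thus gives, for every $q\ge2$,

$$
\sup_y\hat E_y[J^q]\le C_q,\qquad \sup_y\hat E_y\big[\max_i|Y_i-y|^q\big]\le C_q.
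\tag{10}
$$

Choose $i_0$ such that $t_{i_0}$ is bounded away from zero and $\xi=0$ for $t\le t_{i_0}$. We use [17, Theorem 2.1]: for an Euler scheme with bounded drift and bounded, Hölder continuous, uniformly elliptic covariance, the density at a grid time $t\in(0,T]$ is at most $Ct^{-N/2}e^{-c|y-x|^2/t}$. The constants depend only on $N$, $T$ and these bounds. Applied to the coefficients $b_h,\Sigma_h$, this bounds the density of $Y_{i_0}$ by $Ce^{-c|y|^2}$.

In the joint density of $(\bar X_j)_{ki_0\le j\le n}$, replace each $p_h$ by $c_h\hat p_h$. The product of the factors $c_h$ is bounded, so

$$
E[J^q]\le C\int\hat E_y\big[J^qe^{-c|Y_{i_0}|^2}\big]dy\le C\int\hat E_y[J^{2q}]^{1/2}\,\hat E_y\big[e^{-2c|Y_{i_0}|^2}\big]^{1/2}dy.
$$

By (10), the first factor is bounded and the second decays faster than any power of $|y|$, uniformly in $n$. This proves (9).

*Step 3: an averaged local error.* From now on assume (A), (H) and $\sup\|\mathcal W\|_p<\infty$, possibly along a subsequence. For $\varphi\in C_c^\infty(U)$, put

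$$
M_i^\varphi=\varphi(Y_i)-\big(\varphi+\delta L\varphi+\tfrac12\delta^2L^2\varphi\big)(Y_{i-1}).
$$

Let $x\in U'\Subset U$, and let $I_i$ be the indicator of $\{\bar X_0,\dots,\bar X_{ki}\in U'\}$. Fix $s\in[0,T)$ and $\xi\in C_c^\infty((s,T)\times U')$. Let $G_n$ be uniformly bounded and measurable with respect to the blocks completed by time $s$. We claim that

$$
E\Big[\mathcal WG_n\sum_{i=1}^mI_{i-1}\xi_{i-1}M_i^\varphi\Big]=o(h).
\tag{11}
$$

The tail sums $\bar M_i=\sum_{l>i}M_l^\varphi$ are uniformly bounded, by telescoping. Define

$$
e_i=1_{U'}\Big[Q_{m-i}\varphi-\varphi-\sum_{l=0}^{m-i-1}Q_l\big(\delta L\varphi+\tfrac12\delta^2L^2\varphi\big)\Big].
$$

Let $V$ be bounded, $\mathcal F_i$-measurable and zero outside $\{Y_i\in U'\}$. The Markov property and the martingale property of the weights give

$$
E[\mathcal WV\bar M_i]=E[\mathcal W_iVe_i(Y_i)]=E[\mathcal WVe_i(Y_i)].
\tag{12}
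$$

By (H) for $\varphi$, $L\varphi$ and $L^2\varphi$, replacing each $Q_l$ by $P_{t_l}$ changes $e_i$ by $o(h)$, uniformly. After this replacement, the bracket equals

$$
\sum_{l<m-i}P_{t_l}\big(P_\delta\varphi-\varphi-\delta L\varphi-\tfrac12\delta^2L^2\varphi\big),
$$

which is $O(h^2)$ by Dynkin's formula. Thus $\max_i\|e_i\|_\infty=o(h)$.

Since $\xi_0=0$, summation by parts turns the sum in (11) into

$$
\sum_{i=1}^{m-1}\big[I_i(\xi_i-\xi_{i-1})-(I_{i-1}-I_i)\xi_{i-1}\big]\bar M_i.
$$

The second term in the bracket vanishes unless a block starts in the spatial support of $\xi$ and leaves $U'$. By Hölder's inequality, it contributes $o(h)$. By (12), the first term contributes

$$
E\Big[\mathcal WG_n\sum_{i=1}^{m-1}I_ie_i(Y_i)(\xi_i-\xi_{i-1})\Big].
$$

The inner sum is one of the partial sums in (9) for the truncated model. Hölder's inequality bounds the expectation by $C\max_i\|e_i\|_\infty=o(h)$, which proves (11).

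*Step 4: linear and cubic test functions.* Let $\chi\in C_c^\infty((s,T)\times U)$, and let $A$ be a symmetric tensor of order $\ell\in\{1,3\}$. Put

$$
\pi_y(z)=\big\langle A,(\Sigma(y)^{-1}(z-y))^{\otimes\ell}\big\rangle.
$$

Choose $\psi\in C_c^\infty(U)$ equal to one near the spatial support of $\chi$. Expanding in monomials of $z$ gives a finite decomposition

$$
\chi(t,y)\pi_y(z)\psi(z)=\sum_\alpha\xi^\alpha(t,y)\varphi^\alpha(z),\qquad \varphi^\alpha(z)=z^\alpha\psi(z).
$$

Set $F_i=\sum_\alpha\xi^\alpha_{i-1}M_i^{\varphi^\alpha}$. For $U'$ containing the spatial support of $\chi$, (11) gives

$$
E\Big[\mathcal WG_n\sum_iI_{i-1}F_i\Big]=o(h).
\tag{13}
$$

Condition on $Y_{i-1}=y$ in the spatial support of $\chi$. For the truncated model, $Y_i-y=\sqrt\delta\,\Sigma(y)\zeta_i+O(h)$ in every $L^q$. Also, $L\pi_y(y)=0$ when $\ell=3$. Together with (8), this yields

$$
F_i=\chi_{i-1}\delta^{\ell/2}\langle A,\zeta_i^{\otimes\ell}\rangle+O_{L^q}(h^{(\ell+1)/2}),\qquad E[F_i\mid\mathcal F_{i-1}]=-kh^2\chi_{i-1}\Psi\pi_y(y)+O(h^3).
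$$

For $\ell=3$ we have $\Psi\pi_y(y)=6\langle S(y),A\rangle$. Put $A'_j=\frac3{\sqrt6}\sum_lA_{jll}$. Since $kh^2=\delta^2/k$, we obtain

$$
\begin{aligned}
F_i&=\chi_{i-1}\langle A,\Delta W_i\rangle+R_i&&(\ell=1),\\
\frac{F_i}{\sqrt6\,\delta}&=\chi_{i-1}\Big[\Big\langle A,\Delta B_i-\frac{\sqrt6}kS(Y_{i-1})\delta\Big\rangle+\langle A',\Delta W_i\rangle\Big]+R_i&&(\ell=3).
\end{aligned}
$$

In both cases $\|R_i\|_q=O(h)$ and $E[R_i\mid\mathcal F_{i-1}]=O(h^2)$. By Burkholder's inequality, $\sum_iI_{i-1}R_i\to0$ in every $L^q$.

The sums of the main terms, with or without the indicators, are bounded in every $L^q$, independently of $U'$. The two versions differ only on $\{I_m=0\}$. By (4) and (A), $\limsup_nP(I_m=0)\to0$ as $U'\uparrow U$. We may therefore drop the indicators in the limit.

Take for $G_n$ a bounded continuous function of finitely many values of $(W^n,B^n)$ at times at most $s$, and let $G$ be its limit. Hölder's inequality gives uniform integrability. Passing to the limit in (13), first for $\ell=1$ and then for $\ell=3$, we find

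$$
E\Big[\mathcal W_\infty G\int\chi(t,X_t)dW_t\Big]=0,\qquad E\Big[\mathcal W_\infty G\int\chi(t,X_t)\Big(dB_t-\frac{\sqrt6}kS(X_t)dt\Big)\Big]=0.
\tag{14}
$$

*Step 5: identification of the limit.* Let $(\mathcal G_t)$ be the augmented filtration of $(W,B)$, to which $X$ is adapted. The $L^p$ martingale $D_t=E[\mathcal W_\infty\mid\mathcal G_t]$ starts at one and has a representation

$$
dD_t=\langle\beta^W_t,dW_t\rangle+\langle\beta^B_t,dB_t\rangle.
$$

In (14), let $\chi(t,y)$ tend to $1_{(s,s')}(t)\chi_0(y)$ with $\chi_0\in C_c^\infty(U)$. It follows that

$$
\int_0^\cdot\chi_0(X_t)\beta_t^Wdt\qquad\text{and}\qquad\int_0^\cdot\chi_0(X_t)\Big(\beta_t^B-\frac{\sqrt6}kD_tS(X_t)\Big)dt
$$

are martingales. They are continuous and of finite variation, so they vanish. Hence $dD_t=\frac{\sqrt6}kD_t\langle S(X_t),dB_t\rangle$ and $D_T=D$, which is (6).

Given $W$, the variable $D$ is lognormal, with

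$$
E[D^p\mid W]=\exp\Big(\frac{p(p-1)}{2k^2}\Lambda\Big).
$$

Since $X_T$ has a density, Fatou's lemma and conditional Jensen's inequality give (7). If the left side of (5) is finite, apply the same argument along a subsequence attaining it. Otherwise (5) is trivial. $\square$

We now construct weights that attain the bound. Let $\Phi_k(y,v)$ be the $k$-th iterate of $z\mapsto z+\Sigma(z)v/k$, started at $y$. Its derivative in $v$ at zero is the invertible matrix $\Sigma(y)$. There are therefore unique symmetric tensors $S_1(y),S_2(y),S_3(y)$ such that, for all smooth $\varphi$,

$$
\Psi\varphi(y)=\sum_{\ell=1}^3\big\langle S_\ell(y),\nabla_v^\ell\varphi(\Phi_k(y,v))|_{v=0}\big\rangle.
\tag{15}
$$

This linear system is triangular, and $S_3=S$. Define

$$
\vartheta_i=1+\frac1k\sum_{\ell=1}^3\delta^{2-\ell/2}\langle S_\ell(Y_{i-1}),H_\ell(\zeta_i)\rangle.
\tag{16}
$$

For $k=1$, this is a polynomial weight of the kind used in [6,7]. For $k>1$, the integration by parts is spread over the whole block.

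**Theorem 2.** *Assume (B).*

*(i) For the weights (16), there is a constant $C$, independent of $k$, $n$ and the initial point, such that*

$$
\max_{i\le m}\|Q_i\varphi-P_{t_i}\varphi\|_\infty\le\frac{Ck}{n^2}\|\varphi\|_{C^6},\qquad E[\mathcal W^2]\le e^{C/k^2}.
$$

*(ii) For fixed $k$, these weights give convergence and equality in (5) for every $p>1$. The same holds in (7) for every almost everywhere continuous $f$ of polynomial growth.*

*(iii) For fixed $k$ and each integer $r\ge2$, there are $k$-step weights, polynomial in $\zeta_i$, for which (ii) holds and the weak error is $O(n^{-r}\|\varphi\|_{C^{2r+2}})$.*

**Proof of Theorem 2.** (i) Let $u(\eta,v)=E[\varphi(y_k)]$, where $y_0=y$ and

$$
y_j=y_{j-1}+\frac{\eta^2}kb_{\eta^2/k}(y_{j-1})+\Sigma_{\eta^2/k}(y_{j-1})\Big(\frac vk+\frac\eta{\sqrt k}Z_j\Big).
$$

This is an Euler scheme of step $1/k$ on $[0,1]$, with parameters $|\eta|\le\sqrt T$ and $|v|\le1$. By the Burkholder and Gronwall inequalities, its parameter derivatives have moments bounded uniformly in $k$ and $y$. In particular, the $S_\ell$ are uniformly bounded.

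The function $u$ is even in $\eta$, and $u(0,v)=\varphi(\Phi_k(y,v))$. Shifting the $Z_j$ shows that

$$
u(\sqrt\delta,v)=E_y\big[\varphi(Y_1)\,e^{v\cdot\zeta_1/\sqrt\delta-|v|^2/(2\delta)}\big].
$$

For $\ell\le3$, it follows that

$$
\delta^{-\ell/2}E_y[\varphi(Y_1)H_\ell(\zeta_1)]=\nabla_v^\ell\varphi(\Phi_k(y,v))|_{v=0}+O(\delta\|\varphi\|_{C^5}).
$$

Combining this with (8), (15) and (16) gives $\|Q_1\varphi-P_\delta\varphi\|_\infty\le Ck^2h^3\|\varphi\|_{C^6}$. By orthogonality,

$$
E[\vartheta_i^2\mid\mathcal F_{i-1}]=1+\frac\delta{k^2}\big(6|S|^2+2\delta|S_2|^2+\delta^2|S_1|^2\big)(Y_{i-1}).
$$

Hence $E_y[\mathcal W_i^2]\le e^{C/k^2}$, and the $Q_i$ are uniformly bounded in the supremum norm. The error bound follows from

$$
Q_i-P_{t_i}=\sum_{l<i}Q_l(Q_1-P_\delta)P_{t_{i-1-l}}.
\tag{17}
$$

(ii) We have $\vartheta_i-1=\frac{\sqrt6}k\langle S(Y_{i-1}),\Delta B_i\rangle+O_{L^q}(h)$, and the remainder is a martingale difference. The stability theorem used for (4) gives $\mathcal W\Rightarrow D$, jointly with (4). For even $q$, the binomial formula gives $E[\vartheta_i^q\mid\mathcal F_{i-1}]\le1+C_qh$. Thus all moments of $\mathcal W$, as well as those of $\bar X_n$, are bounded, and the expectations converge.

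(iii) Start both processes at $y$, and let $\sqrt hZ_j$ be the increments of $W$. Put

$$
\Delta=\delta^{-1/2}\Sigma^{-1}(X_\delta-y),\qquad\bar\Delta=\delta^{-1/2}\Sigma^{-1}(Y_1-y),
$$

with coefficients evaluated at $y$. Both equal $\zeta_1+O_{L^q}(\sqrt h)$. The Itô–Taylor formula gives

$$
\Delta-\bar\Delta=\delta^{-1/2}\Sigma^{-1}\int_0^\delta\big(\partial_{\Sigma(W_t-W_{h\lfloor t/h\rfloor})}\Sigma\big)dW_t+O_{L^q}(h).
$$

For a polynomial $\pi$, two Gaussian integrations by parts and (3) now yield

$$
E[\pi(\Delta)]-E[\pi(\bar\Delta)]=\frac{\sqrt\delta}k\langle S,E[\nabla^3\pi(\zeta_1)]\rangle+O(h)=E[(\vartheta_1-1)\pi(\bar\Delta)]+O(h).
$$

On polynomials of degree at most $2r+1$, the bilinear form $E[\tilde\pi(\zeta_1)\pi(\bar\Delta)]$ converges to the Gaussian inner product, uniformly in $y$. For small $h$, there is therefore a polynomial $\tilde\pi_y$ of degree at most $2r+1$, with coefficients $O(h)$, such that

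$$
E[(\vartheta_1+\tilde\pi_y(\zeta_1))\pi(\bar\Delta)]=E[\pi(\Delta)]\qquad(\deg\pi\le2r+1).
$$

Taking $\pi=1$ shows that the correction has mean zero. Hence the proof of (ii) applies to the corrected weights. By Taylor's formula, their local error is $O(h^{r+1}\|\varphi\|_{C^{2r+2}})$, and (17) completes the proof. $\square$

**Corollary 1.** *Assume (B).*

*(i) There are $k$-step weights satisfying (H) with $\operatorname{Var}[\mathcal W]\to0$, for fixed $k$, if and only if $a$ is constant.*

*(ii) Let $X$ consist of $N$ independent copies of a scalar diffusion with nonconstant $\sigma$. The minimum of $\liminf_nE[\mathcal W^2]$ over all $k$-step weights satisfying (H) is*

$$
\Big(E\Big[\exp\Big(\frac{3\varepsilon^2}{2k^2}\int_0^T\sigma'(X^1_t)^2dt\Big)\Big]\Big)^N.
\tag{18}
$$

*It stays bounded as $N$ and $k$ vary if and only if $N/k^2$ does. The lower bound remains valid if (H) is required only for functions $\varphi(y_j)$ of a single coordinate, with $\varphi\in C_c^\infty(\mathbb R)$.*

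**Proof of Corollary 1.** (i) By Theorems 1 and 2, such weights exist exactly when $\Lambda=0$ almost surely. Since $X_t$ has a positive density, this means $S\equiv0$, which holds if $a$ is constant.

Conversely, suppose $S\equiv0$. By (3), $w^\top a^{-1}(y+tw)w$ does not depend on $t$. Given $y,z,w$, put $w_t=w+(y-z)/t$, so that $z+tw_t=y+tw$. As $a^{-1}$ is bounded,

$$
w_t^\top a^{-1}(z)w_t=w_t^\top a^{-1}(y+tw)w_t=w^\top a^{-1}(y)w+O(1/t).
$$

Letting $t\to\infty$ gives $a(y)=a(z)$.

(ii) The tensor $S$ is diagonal, with $6|S(y)|^2=\frac32\varepsilon^2\sum_j\sigma'(y_j)^2$. This gives (18). By Jensen's inequality and the boundedness of $\sigma'$, its logarithm lies between two positive multiples of $N/k^2$.

For the last assertion, note that $L$ preserves the stated class of single-coordinate functions, so Step 3 applies to them. In Step 4, take for $A$ a tensor power of the $j$-th unit vector and let $\psi$ depend only on $z_j$. In Step 5, use the filtration of $W$ and the diagonal entries of $B$. Since $S$ is diagonal, the conditional expectation is again $D$. $\square$

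**Remark 3.** The lower bound concerns reweighting the scheme (2) in a way that serves all payoffs and initial points. It does not restrict methods that change the scheme or extrapolate between step sizes. The error estimates of Theorem 2 are proved for smooth payoffs, with constants that may depend on $N$ and $\varepsilon$.

## 3. Examples

We apply the results to two models from [1, Section 3]. Their drifts vanish for the parameters used there, so the scheme of [1] is the Euler scheme. All numbers below come from closed formulas.

### 3.1. Optimal Weights under the Black–Scholes Model

Let $dX^j_t=\varepsilon\sigma X^j_tdW^j_t$ for $j=1,\dots,N$, with $\sigma>0$. Assumption (A) holds on $(0,\infty)^N$, and $\Lambda=\frac32N\varepsilon^2\sigma^2T$.

In each coordinate, $\Phi_k(y,v)=y(1+\varepsilon\sigma v/k)^k$ and $\Psi=(\varepsilon\sigma)^4(\frac14y^2\partial^2+\frac12y^3\partial^3)$. With $\tau=\varepsilon^2\sigma^2\delta$, the weight (16) becomes

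$$
\vartheta_i=1+\frac1k\sum_{j=1}^N\Big[\frac{\sqrt\tau}2H_3(\zeta_i^j)+c_2\tau H_2(\zeta_i^j)+c_1\tau^{3/2}\zeta_i^j\Big],
$$

where $c_2=\frac3{2k}-\frac54$ and $c_1=(1-\frac1k)(\frac34-\frac1{2k})$. Therefore

$$
E[\mathcal W^2]=\Big(1+\frac N{k^2}\big(\tfrac32\tau+2c_2^2\tau^2+c_1^2\tau^3\big)\Big)^{n/k}\longrightarrow\exp\Big(\frac{3N\varepsilon^2\sigma^2T}{2k^2}\Big).
\tag{19}
$$

Although (B) fails, these weights satisfy (H). For fixed $k$, truncation shows that the local error at $(1,\dots,1)$ is $O(h^3\|\varphi\|_{C^6})$. By scaling, it is $O(h^3(1+|y|)^6\|\varphi\|_{C^6})$ at any $y$. The semigroup is bounded on $C^6$ for $t\le T$. Thus (17), the Cauchy–Schwarz inequality and the moment bounds for the Euler scheme give a global error $O(n^{-2})$, locally uniformly.

By Theorem 1, the limit in (19) is optimal. Table 1 evaluates it for the 100-asset example of [1].

**Table 1.** Least possible limit of $E[\mathcal W^2]$ for $N=100$, $\sigma=0.2$ and $T=1$.

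| | $\varepsilon=0.4$ | $\varepsilon=0.6$ | $\varepsilon=0.8$ | $\varepsilon=1.0$ |
|---|---|---|---|---|
| $k=1$ | 2.61 | 8.67 | 46.5 | 403 |
| $k=2$ | 1.27 | 1.72 | 2.61 | 4.48 |
| $k=4$ | 1.06 | 1.14 | 1.27 | 1.45 |

These values are limits as $n\to\infty$. On coarse grids the second moment can be smaller: (19) gives about $8.5$ for $\varepsilon=0.8$, $k=1$ and $n=2$.

The following complement holds for every $n$ and needs no product structure, but asks for accuracy on bounded Borel payoffs. It uses the testing argument familiar from importance sampling [11].

**Proposition 1.** *There is $c>0$, depending only on $\varepsilon^2\sigma^2T$, with the following property for all $N,n\ge1$. If an integrable random variable $\mathcal W$ satisfies $|E[f(\bar X_n)\mathcal W]-E[f(X_T)]|\le\frac14$ for all Borel $f:\mathbb R^N\to[0,1]$, then $E[\mathcal W^2]\ge\frac18e^{cN/n^2}$.*

**Proof of Proposition 1.** By scaling, let all assets start at one. For $z=\sqrt{-1}$ and a standard normal scalar $Z$, Taylor expansion as $t\downarrow0$ gives

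$$
\log E\big[|1+\sqrt tZ|^z\big]=\tfrac12z(z-1)t-\tfrac14z(z-1)(2z-3)t^2+O(t^3).
$$

For the lognormal law, only the first term is present. Taking $t=\varepsilon^2\sigma^2h$ shows that the laws of $X^1_T$ and $\bar X^1_n$ are at total variation distance at least $c_0/n$ for large $n$. After decreasing $c_0$, this holds for all $n$, since $\bar X_n^1$ can be negative.

Choose a Borel set $A$ with $P(X_T^1\in A)-P(\bar X_n^1\in A)\ge c_0/n$. Let $f$ indicate that the fraction of coordinates in $A$ exceeds the midpoint of these two probabilities. With $\eta=e^{-c_0^2N/(2n^2)}$, Hoeffding's inequality gives $E[f(X_T)]\ge1-\eta$ and $E[f(\bar X_n)]\le\eta$.

If $\eta\le\frac14$, then $\frac12\le E[f(\bar X_n)\mathcal W]\le\sqrt\eta\,\|\mathcal W\|_2$. If $\eta>\frac14$, the constant payoff gives $E[\mathcal W^2]\ge\frac9{16}$. In both cases, $E[\mathcal W^2]\ge1/(8\eta)$. $\square$

### 3.2. Divergence under the Stochastic Volatility Model

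The model of [1, Section 3.3] consists of independent copies of

$$
dX_t=\varepsilon V_tX_tdW_t^1,\qquad dV_t=\varepsilon\nu V_t\big(\rho\,dW_t^1+\sqrt{1-\rho^2}\,dW_t^2\big),
$$

with positive initial values, $\nu>0$ and $|\rho|<1$. Assumption (A) holds on the positive orthant.

**Corollary 2.** *In this model, for every $\varepsilon>0$ and every fixed $k$, all $k$-step weights satisfying (H) have $E[|\mathcal W|^p]\to\infty$ for every $p>1$.*

**Proof of Corollary 2.** Use the displayed triangular diffusion matrix in (3), with $v$ the first unit vector. This gives $S_{111}=\frac\varepsilon2(V+\nu\rho)$. The geometric mean $\bar V=\exp(T^{-1}\int_0^T\log V_t\,dt)$ is a nondegenerate lognormal variable. By Jensen's inequality,

$$
\Lambda\ge\tfrac32\varepsilon^2\int_0^T(V_t+\nu\rho)^2dt\ge\tfrac32\varepsilon^2T(\bar V-\nu)_+^2.
$$

Thus $\Lambda$ has no finite positive exponential moment, and (5) proves the claim. $\square$

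The divergence comes from rare paths with very large volatility, so it need not be visible in simulations with few steps.

## 4. Conclusions

We proved an asymptotic lower bound on the moments of block weights that improve a Gaussian scheme beyond first order in the sense of (H). It is attained under (B) and in the Black–Scholes model. Under (B), passing from error $O(1/n)$ to $o(1/n)$ incurs the entire limiting cost, and higher orders for smooth payoffs add nothing to it. For independent copies of a diffusion with nonconstant volatility, one-step weights have a limiting second moment exponential in $N$. Blocks of length at least of order $\sqrt N$ are necessary and sufficient to keep it bounded. Error estimates for the block weights with nonsmooth payoffs, and the optimal constant for overlapping blocks, are left open.

## References

1. Kannari, M.; Naito, R.; Yamada, T. Asymptotic expansion and weak approximation for a stochastic control problem on path space. *Entropy* **2024**, *26*, 119.
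2. Boué, M.; Dupuis, P. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* **1998**, *26*, 1641–1659.
3. Davis, M.H.A. Optimal hedging with basis risk. In *From Stochastic Calculus to Mathematical Finance*; Springer: Berlin, 2006; pp. 169–187.
4. Monoyios, M. Malliavin calculus method for asymptotic expansion of dual control problems. *SIAM J. Financ. Math.* **2013**, *4*, 884–915.
5. Takahashi, A.; Yamada, T. A weak approximation with asymptotic expansion and multidimensional Malliavin weights. *Ann. Appl. Probab.* **2016**, *26*, 818–856.
6. Yamada, T. An arbitrary high order weak approximation of SDE and Malliavin Monte Carlo: Application to probability distribution functions. *SIAM J. Numer. Anal.* **2019**, *57*, 563–591.
7. Iguchi, Y.; Yamada, T. Operator splitting around Euler–Maruyama scheme and high order discretization of heat kernels. *ESAIM Math. Model. Numer. Anal.* **2021**, *55*, S323–S367.
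8. Iguchi, Y.; Naito, R.; Okano, Y.; Takahashi, A.; Yamada, T. Deep asymptotic expansion: Application to financial mathematics. In Proceedings of IEEE CSDE, Brisbane, 2021.
9. Andersson, P.; Kohatsu-Higa, A. Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli* **2017**, *23*, 2028–2057.
10. Henry-Labordère, P.; Tan, X.; Touzi, N. Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.* **2017**, *27*, 3305–3341.
11. Chatterjee, S.; Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.* **2018**, *28*, 1099–1135.
12. Hájek, J. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **1970**, *14*, 323–330.
13. Lyons, T.J.; Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **1988**, *157–158*, 249–271.
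14. Föllmer, H.; Protter, P.; Shiryaev, A.N. Quadratic covariation and an extension of Itô's formula. *Bernoulli* **1995**, *1*, 149–169.
15. Kurtz, T.G.; Protter, P. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* **1991**, *19*, 1035–1070.
16. Talay, D.; Tubaro, L. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* **1990**, *8*, 483–509.
17. Lemaire, V.; Menozzi, S. On some non asymptotic bounds for the Euler scheme. *Electron. J. Probab.* **2010**, *15*, 1645–1681.
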